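# Termination of the Mahalanobis fixed point algorithm: a short proof by summing over a cycle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Mahalanobis fixed point algorithm repeatedly replaces a subset of a $p$-dimensional dataset by all points whose squared Mahalanobis distance from that subset is at most $c$. Hennig and Christlieb (2002) proved that for $c>p$ it reaches a fixed point in finitely many steps, unless a singular covariance matrix occurs. Their argument rests on a specially constructed objective function. This note gives a shorter, self-contained proof that needs no objective function. One inequality is summed over a hypothetical cycle, and the result contradicts the inequality of arithmetic and geometric means. The proof holds for all $c\ge p$. For such $c$, the exception for singular matrices can be dropped if the Moore-Penrose inverse is used and points outside the affine hull of the current subset count as outliers.

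**Key words:** Fixed point clusters, Mahalanobis distance, outliers, finite termination, arithmetic and geometric means

## 1 Introduction

It is not obvious that iterated outlier rejection comes to an end when rejected points are allowed to return. Each new subset changes the mean and the covariance matrix by which all points are judged, so the same points might leave and re-enter forever.

A small example shows the difficulty. Take the data $-2,-1,1,1,1,2,2,2,2$, and keep in each step the points within two standard deviations of the current mean. Starting from two points with values $-1$ and $1$, the subsets have sizes $2,9,8,7$ and variances $1,\frac{152}{81},\frac{15}{16},\frac{12}{49}$, and the last subset reproduces itself. Neither the size nor the variance is monotone.

Related algorithms hold one of these two quantities fixed. The concentration step of Rousseeuw and Van Driessen (1999) keeps the size of the subset constant, and the covariance determinant then cannot increase. Mean shift with the Epanechnikov kernel keeps the bandwidth constant; see Huang, Fu and Sidiropoulos (2017) for its finite termination. In fixed point clustering both quantities vary. Hennig and Christlieb (2002, Theorem 2) prove termination by showing that the covariance determinant, multiplied by

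$$\prod_{i=1}^{N}\exp\left(\frac{p-c}{i-\frac12}\right)$$

for a subset of size $N$, decreases. They bound the determinant through the optimality of the Gaussian maximum likelihood (ML) estimator and estimate the product separately for growing and for shrinking subsets. Steps that preserve the size need a further argument. This is the only earlier proof known to me. Hennig (2005), of which I have seen only the abstract, treats a version with fuzzy weights as well.

The purpose of this note is to prove the same theorem without constructing a decreasing quantity. Write $n_k$ and $\mathbf S_k$ for the size and the covariance matrix of the $k$th subset. The argument has three parts:

(1) Every step satisfies $(c-p)\,n_k/n_{k+1}+\operatorname{tr}(\mathbf S_k^{-1}\mathbf S_{k+1})\le c$, strictly so if a point is removed.

(2) A cycle that is not a fixed point must remove a point at some step. The average of the left side over the cycle is therefore less than $c$.

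(3) Around a cycle, the ratios $n_k/n_{k+1}$ have product 1, and so do the eigenvalues of the matrices $\mathbf S_k^{-1}\mathbf S_{k+1}$, taken all together. For $c\ge p$ the same average is therefore at least $(c-p)+p=c$.

Section 2 states the results and relates the argument to earlier work. The appendix contains the complete proofs.

## 2 Mahalanobis fixed point clusters

### 2.1 *Definition*

Let $x_1,\dots,x_n\in\mathbb R^p$, where repeated values are allowed, and fix a real number $c$. Hennig and Christlieb (2002) use the quantile $c=\chi^2_{p;1-\alpha}$ and describe subsets by indicator vectors. Index sets are used here instead. For nonempty $G\subseteq\{1,\dots,n\}$ put

$$m(G)=\frac1{|G|}\sum_{i\in G}x_i,\qquad \mathbf S(G)=\frac1{|G|}\sum_{i\in G}(x_i-m(G))(x_i-m(G))'.$$

If $\mathbf S(G)$ is non-singular, the squared Mahalanobis distance of $x$ from $G$ is

$$d_G(x)=(x-m(G))'\,\mathbf S(G)^{-1}(x-m(G)).$$

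**Definition 1** *A nonempty set $G$ is a fixed point cluster (FPC) if $G=\{i:\ d_G(x_i)\le c\}$.*

### 2.2 *Computation*

Starting from a nonempty set $G_0$, the fixed point algorithm computes

$$G_{k+1}=\{i:\ d_{G_k}(x_i)\le c\}\tag{1}$$

as long as $\mathbf S(G_k)$ is non-singular.

**Theorem 2** *Let $c\ge p$. For every dataset and every nonempty $G_0$, algorithm (1) arrives after finitely many steps at an FPC or at a nonempty set with singular covariance matrix.*

The case $c=\chi^2_{p;1-\alpha}>p$ is Theorem 2 of Hennig and Christlieb (2002).

For singular matrices these authors suggest the following convention for practical use. Let $L(G)$ be the affine hull of the points $x_i$, $i\in G$. For $x\in L(G)$, define $d_G(x)$ with the Moore-Penrose inverse $\mathbf S(G)^+$ in place of $\mathbf S(G)^{-1}$. For $x\notin L(G)$, put $d_G(x)=\infty$.

**Corollary 3** *Let $c\ge p$, and use this convention in Definition 1 and in (1). Then the algorithm arrives at an FPC after finitely many steps, for every dataset and every nonempty $G_0$.*

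Both statements are proved in the appendix.

### 2.3 *Discussion*

The proof shares two ingredients with that of Hennig and Christlieb (2002). The squared distances of a subset from itself have mean $p$, and the old and the new subset are compared by means of the old distances. The second idea also underlies the concentration step of Rousseeuw and Van Driessen (1999). Comparing a trace with a determinant through arithmetic and geometric means is standard, and is closely related to the characterization of the covariance matrix by Grübel (1988). Summing over a cycle is the idea of cyclic monotonicity (Rockafellar, 1966), here for the convex functions $-\log$ and $-\log\det$. None of these results is assumed below.

The simplification comes from keeping the inequality for a single step linear in the size ratio and the eigenvalues, and passing to products only over a whole cycle, where everything cancels. The auxiliary product, its two estimates, the separate treatment of equal sizes and the appeal to ML optimality are then no longer needed.

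A decreasing quantity can still be read off if one is wanted. Let $c>p$, let $\mathbf S_k$ and $\mathbf S_{k+1}$ be non-singular, and put $T_k=\det\mathbf S_k/n_k^{\,c-p}$. Apply $\log t\le t-1$ to $n_k/n_{k+1}$ and to the eigenvalues of $\mathbf S_k^{-1}\mathbf S_{k+1}$. Together with inequality (3) of the appendix, this gives

$$\log\frac{T_{k+1}}{T_k}\ \le\ (c-p)\frac{n_k}{n_{k+1}}+\operatorname{tr}(\mathbf S_k^{-1}\mathbf S_{k+1})-c\ \le\ 0 .$$

The first inequality is strict if the size changes, and the second is strict if a point is removed. Hence $T_{k+1}<T_k$ unless $G_{k+1}=G_k$.

The condition $c\ge p$ excludes no case in which an FPC with non-singular covariance matrix exists. The distances $d_G(x_i)$, $i\in G$, of such an FPC have mean $p$ and are all at most $c$.

## 3 Conclusion

For $c\ge p$, the fixed point algorithm cannot run through a nontrivial cycle. In the non-singular case this follows from a trace identity, the definition of a step, and the inequality of arithmetic and geometric means. Under the convention of Section 2.2, the singular case reduces to the non-singular one in a lower dimension.

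## Appendix

PROOF. (Theorem 2) Let $G$ and $H$ be nonempty, with $\mathbf S(G)$ non-singular. Multiply the identity

$$\frac1{|H|}\sum_{i\in H}(x_i-m(G))(x_i-m(G))'=\mathbf S(H)+(m(H)-m(G))(m(H)-m(G))'$$

by $\mathbf S(G)^{-1}$ and take traces to get

$$\frac1{|H|}\sum_{i\in H}d_G(x_i)=\operatorname{tr}\big(\mathbf S(G)^{-1}\mathbf S(H)\big)+d_G(m(H)).\tag{2}$$

For $H=G$ the right side is $p\le c$, so a step never produces the empty set.

Suppose that the algorithm meets neither an FPC nor a singular matrix. There are only finitely many subsets, so after discarding some initial steps we have $G_r=G_0\ne G_1$ for some $r\ge2$. Write $n_k=|G_k|$, $\mathbf S_k=\mathbf S(G_k)$ and $d_k=d_{G_k}$.

The set $G_{k+1}$ consists of exactly those $i$ for which $c-d_k(x_i)\ge0$. Using (2) at both ends, and $d_k\ge0$ at the right end, we obtain

$$n_k(c-p)=\sum_{i\in G_k}\big(c-d_k(x_i)\big)\ \le\sum_{i\in G_{k+1}}\big(c-d_k(x_i)\big)\ \le\ n_{k+1}\big(c-\operatorname{tr}(\mathbf S_k^{-1}\mathbf S_{k+1})\big).\tag{3}$$

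The first inequality is strict if $G_k\not\subseteq G_{k+1}$, because a negative term is then removed. This happens for some $k<r$, since otherwise $G_0\subsetneq G_1\subseteq\dots\subseteq G_r=G_0$. Dividing (3) by $n_{k+1}$ and summing over $k$ gives

$$(c-p)\sum_{k=0}^{r-1}\frac{n_k}{n_{k+1}}+\sum_{k=0}^{r-1}\operatorname{tr}(\mathbf S_k^{-1}\mathbf S_{k+1})<rc.\tag{4}$$

The first sum consists of $r$ positive numbers with product $n_0/n_r=1$. The second is the sum of the $rp$ eigenvalues of the matrices $\mathbf S_k^{-1}\mathbf S_{k+1}$. These eigenvalues are positive, because $\mathbf S_k^{-1}\mathbf S_{k+1}$ is similar to the positive definite matrix $\mathbf S_k^{-1/2}\mathbf S_{k+1}\mathbf S_k^{-1/2}$. Their product is $\det\mathbf S_r/\det\mathbf S_0=1$.

By the inequality of arithmetic and geometric means, positive numbers with product 1 have mean at least 1. Since $c\ge p$, the left side of (4) is therefore at least $(c-p)r+rp=rc$, a contradiction. $\square$

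PROOF. (Corollary 3) Let $L(G)$ have dimension $q\ge1$. Write its points as $x=a+\mathbf Uy$ with $y\in\mathbb R^q$, where $a\in L(G)$ and $\mathbf U$ is a $p\times q$ matrix with orthonormal columns. The covariance matrix $\mathbf V$ of the $y_i$, $i\in G$, is non-singular, and

$$\mathbf S(G)=\mathbf U\mathbf V\mathbf U',\qquad \mathbf S(G)^+=\mathbf U\mathbf V^{-1}\mathbf U'.$$

On $L(G)$, therefore, $d_G$ is the ordinary squared Mahalanobis distance in the coordinates $y$. By (2), its mean over $G$ is $q\le c$. This also holds for $q=0$, where $d_G$ vanishes on $L(G)$. Hence no $G_k$ is empty.

The convention gives $L(G_{k+1})\subseteq L(G_k)$, so from some step onward all these hulls equal one affine subspace $L$. If $L$ is a single point, the next set consists of all $i$ with $x_i\in L$ and is an FPC. Otherwise the algorithm coincides from that step onward with (1) for the data in $L$, in dimension $\dim L\le c$, and it meets no singular matrix there. By Theorem 2 it arrives at an FPC of the data in $L$. All other points have infinite distance, so this is an FPC of the whole dataset. $\square$
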